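\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}{\mathbf}
\newcommand{\ua}{\mb{a}}
\newcommand{\uA}{\mb{A}}
\newcommand{\uS}{\mb{S}}
\newcommand{\uY}{\mb{Y}}
\newcommand{\uZ}{\mb{Z}}
\newcommand{\uSigma}{\boldsymbol{\Sigma}}
\newcommand{\usigma}{\boldsymbol{\sigma}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hF}{{}_1F_1}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{Chi-Square Mixture Weights for the Scalar Schur Complement in a Real Wishart Matrix with Noncentrality of Arbitrary Rank}
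\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the chi-square mixture weights of the scalar Schur complement in a nonsingular real Wishart matrix with integer degrees of freedom and a noncentrality matrix of any rank. The weights are positive mixtures of beta--Poisson probabilities, with explicit coefficients that can be computed in polynomially many arithmetic operations. Their generating function, and the distribution function of the Schur complement, are given by fourfold integrals of elementary functions, whatever the dimension and rank.
\end{abstract}

\noindent\textit{Keywords:} Beta mixture; expected log-determinant; P\'olya urn; zonal polynomial.

\section{Introduction}

\subsection{Motivating the case of arbitrary rank}

The scalar Schur complement in a Wishart matrix is the residual sum of squares of one Gaussian vector regressed on several others. Its complex-valued version gives the signal-to-noise ratio of zero-forcing detection in multi-antenna communications.

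Siriteanu, Kuriki, Richards and Takemura \cite{SKRT} showed that, in the real noncentral case, its distribution is a scaled mixture of central $\chi^2$ distributions. The weights are Poisson probabilities averaged over a random variable $u\in[0,1]$. For a noncentrality matrix of rank 1, they proved that $u$ is noncentral beta distributed and thereby evaluated the weights \cite[Prop.~2]{SKRT}. The complex rank-1 case is solved in \cite{rank1}, where higher rank is left for future work. The parameters for which the Schur complement is central are characterized, in the complex case, in \cite{SC}. The argument of \cite{SKRT} reduces $u$ to a Hotelling statistic with a central error matrix. For higher rank, the error matrix is noncentral too.

Several related results hold without the rank-1 assumption. Doubly noncentral matrix beta distributions have series expansions in Davis's invariant polynomials \cite{Davis}, \cite{DG}. Smith \cite{Smith} obtained exact densities of variance estimators in structural equations with any number of endogenous variables. Hillier and Kan \cite{HK} evaluated the mean of an inverse noncentral Wishart matrix, and hence of the reciprocal Schur complement. We therefore do not claim as new the existence of a series in polynomials of matrix argument. Our aim is to retain, for every rank, the two features that make the rank-1 result useful: positive terms, and formulas whose number of sums or integrals does not grow with the dimension.

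\subsection{Contributions and organization}

We consider real $p\times p$ Wishart matrices with positive definite covariance, integer degrees of freedom $n\ge p\ge2$, and unrestricted noncentrality. The main results are Propositions \ref{prop:main} and \ref{prop:int}. The first writes the distribution of $u$ as a Poisson mixture of finite beta mixtures, with explicit nonnegative coefficients. This gives the $\chi^2$ weights, the exact truncation error, and an algorithm of polynomial arithmetic cost. The second gives fourfold integrals for the generating function and tails of the weights, and for the distribution function. It also follows that the distribution found in \cite{SKRT} is the stochastically smallest one with given $n$, $p$ and scalar parameters $\lambda$, $\tau$ (defined below).

Section \ref{sec:cond} recalls the reduction to $u$. Section \ref{sec:beta} proves positivity, by way of a mixture of products of independent beta variables. Section \ref{sec:logdet} finds the moments of $u$ from a formula for the expected log-determinant of a real noncentral Wishart matrix. Section \ref{sec:main} combines the two.

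\subsection{Notation}

\begin{itemize}
\item Boldface denotes vectors and matrices, and a prime denotes transposition. We write $\|\uA\|$ for the spectral norm. The groups $GL_{n-1}$ and $O(n-1)$ act on the first $n-1$ coordinates of $\mathbb{R}^n$. Haar measures have mass 1.
\item We write $g_m$ for the density of $\chi^2_m$, $\chi^2_m(\delta)$ for the noncentral distribution, $B(\cdot,\cdot)$ for the beta function, $(x)_k$ for the rising factorial, and $[t^k]f$ for the coefficient of $t^k$ in $f$.
\item For partitions, $|\mu|=\sum_i\mu_i$, and $\eta\prec\mu$ means $\mu_1\ge\eta_1\ge\mu_2\ge\eta_2\ge\cdots$. Further, $(x)_\mu=\prod_i(x-\frac{i-1}2)_{\mu_i}$. Zonal polynomials $C_\mu$ and hypergeometric functions follow \cite[Ch.~7]{Muirhead}, so that $\sum_{|\mu|=l}C_\mu(\uS)=(\tr\uS)^l$.
\end{itemize}

\section{Distribution of the conditioned scalar Schur complement}
\label{sec:cond}

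Let $\mb X=(\mb x_1\ \ \mb X_2)\in\mathbb{R}^{n\times p}$ have mean $\mb M=(\mb m_1\ \ \mb M_2)$ and independent Gaussian rows with positive definite covariance $\uSigma$, partitioned conformably. The Wishart matrix $\mb X'\mb X$ has noncentrality $\uSigma^{-1}\mb M'\mb M$, of the same rank as $\mb M$. Put $q=p-1$, $\nu=n-q$, and
\begin{gather*}
\mb Q_2=\mb I_n-\mb X_2(\mb X_2'\mb X_2)^{-1}\mb X_2',\\
\sigma_{11\cdot2}=\sigma_{11}-\usigma_{21}'\uSigma_{22}^{-1}\usigma_{21},\qquad
\tilde{\mb m}_1=\mb m_1-\mb M_2\uSigma_{22}^{-1}\usigma_{21}.
\end{gather*}
The scaled Schur complement is $\rho=\mb x_1'\mb Q_2\mb x_1/\sigma_{11\cdot2}$. If $\tilde{\mb m}_1=\mb0$, then $\rho\sim\chi^2_\nu$. We assume from now on that $\tilde{\mb m}_1\ne\mb0$, and define
\[
\lambda=\frac{\|\tilde{\mb m}_1\|^2}{\sigma_{11\cdot2}},\quad
\ua=\frac{\tilde{\mb m}_1}{\|\tilde{\mb m}_1\|},\quad
u=\ua'\mb Q_2\ua,\quad
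\uA=\mb M_2\uSigma_{22}^{-1}\mb M_2',\quad \tau=\tr\uA .
\]
Note that $\rank\mb M=1$ if and only if $\uA=\tau\ua\ua'$.

Conditionally on $\mb X_2$, we have $\rho\sim\chi^2_\nu(\lambda u)$. As shown in \cite[Secs.~2--3]{SKRT}, the density of $\rho$, its mixture weights and their generating function are therefore
\begin{equation}\label{eq:basic}
p_\rho=\sum_{k\ge0}\beta_kg_{\nu+2k},\qquad
\beta_k=\E\Big[e^{-\lambda u/2}\frac{(\lambda u/2)^k}{k!}\Big],\qquad
G(s)=\sum_k\beta_ks^k=\E\big[e^{(s-1)\lambda u/2}\big],
\end{equation}
and $\E[e^{\theta\rho}]=(1-2\theta)^{-\nu/2}G(1/(1-2\theta))$ for $\theta<1/2$.

The projector $\mb Q_2$ does not change when $\mb X_2$ is replaced by $\uY=\mb X_2\uSigma_{22}^{-1/2}$. This matrix has independent Gaussian entries of unit variance, and its mean $\mb N$ satisfies $\mb N\mb N'=\uA$.

\section{Distribution of $u$ as a mixture of beta distributions}
\label{sec:beta}

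In this section we rotate $\mathbb{R}^n$ so that $\ua$ is the last coordinate vector.

\subsection{A positive decomposition of zonal polynomials}

Let $V^m_\zeta$ be the irreducible polynomial representation of $GL_m$ with highest weight $\zeta$. An element $\mb G\in GL_m$ acts on functions of an $m$-row matrix by $f(\uZ)\mapsto f(\mb G'\uZ)$, and on functions of a symmetric matrix by $f(\uS)\mapsto f(\mb G'\uS\mb G)$. We use the following standard facts; for the first three see \cite[Chs.~5, 8, 12]{GW} and \cite[Sec.~VII.3]{Mac}.

\begin{enumerate}
\item[(F1)] Under row and column transformations, the polynomials on $\mathbb{R}^{m\times k}$ decompose as $\bigoplus_\zeta V_\zeta^m\otimes V_\zeta^k$, where $\zeta$ has at most $\min(m,k)$ parts.
\item[(F2)] The $O(m)$-fixed subspace of $V^m_\zeta$ has dimension 1 if all parts of $\zeta$ are even, and 0 otherwise. The polynomials on symmetric $m\times m$ matrices decompose as $\bigoplus_\mu\cP_\mu$, where $\cP_\mu\cong V^m_{2\mu}$ is spanned by the functions $\uS\mapsto C_\mu(\mb B\uS)$ with $\mb B$ symmetric.
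\item[(F3)] As a representation of $GL_{n-1}$, $V^n_{2\mu}=\bigoplus_{\zeta\prec2\mu}V^{n-1}_\zeta$, without multiplicities.
\item[(F4)] For symmetric $\mb T$ of order $n-1$,
\[
C_\mu(\mb T\oplus1)=\sum_{\eta\prec\mu}\gamma_{\mu\eta}\,C_\eta(\mb T)/C_\eta(\mb I_{n-1}),\qquad\gamma_{\mu\eta}\ge0 .
\]
This is the branching rule for Jack polynomials \cite[Secs.~VI.7, VI.10]{Mac}.
\item[(F5)] Let $\mb V$ be a central $q\times q$ Wishart matrix with identity covariance and $m\ge q$ degrees of freedom. For symmetric $\mb B$ and $k=0,1,\dots$, \cite[Thm.~7.2.7]{Muirhead} gives $\E[C_\mu(\mb B\mb V)]=2^{|\mu|}(m/2)_\mu C_\mu(\mb B)$ and
\[
\E[(\det\mb V)^kC_\mu(\mb B\mb V)]=2^{qk}\prod_{i=1}^q\Big(\frac{m-i+1}2+\mu_i\Big)_k\,\E[C_\mu(\mb B\mb V)].
\]
\end{enumerate}

In the rest of this section, $\mu$ has at most $q$ parts and $\eta\prec\mu$. For $\uZ\in\mathbb{R}^{n\times n}$, let $\Delta_i$ and $\tilde\Delta_i$ be the minors with columns $1,\dots,i$ and with rows $1,\dots,i$ and $1,\dots,i-1,n$, respectively. The products
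\[
\Delta_{\mu\eta}(\uZ)=\prod_{i=1}^q\Delta_i^{\eta_i-\mu_{i+1}}\tilde\Delta_i^{\mu_i-\eta_i}
\]
are the classical highest weight vectors for branching from $GL_n$ to $GL_{n-1}$. Define $\phi_{\mu\eta}$ by
\begin{equation}\label{eq:phi}
\phi_{\mu\eta}(\uZ\uZ')\propto\int_{O(n-1)}\int_{O(n)}\Delta_{\mu\eta}(\mb P\uZ\mb H)^2\dd\mb H\dd\mb P,\qquad\phi_{\mu\eta}(\mb I_n)=1 .
\end{equation}

\begin{lemma}\label{lem:phi}
The function $\phi_{\mu\eta}$ is a homogeneous polynomial of degree $|\mu|$, nonnegative on positive semidefinite matrices. It spans the $O(n-1)$-fixed subspace of $V^{n-1}_{2\eta}\subset\cP_\mu$, and
\begin{equation}\label{eq:split}
\int_{O(n-1)}C_\mu(\uA\mb P\uS\mb P')\dd\mb P=\sum_{\eta\prec\mu}\gamma_{\mu\eta}\,\phi_{\mu\eta}(\uA)\,\phi_{\mu\eta}(\uS).
\end{equation}
\end{lemma}

\begin{proof}
For upper triangular $\mb G\in GL_{n-1}$ and $\mb B\in GL_n$, counting how often each row and column occurs in the minors gives
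\[
\Delta_{\mu\eta}(\mb G'\uZ\mb B)=\prod_jG_{jj}^{\eta_j}\prod_jB_{jj}^{\mu_j}\;\Delta_{\mu\eta}(\uZ).
\]
By the QR decomposition, the nonzero polynomial $\Delta_{\mu\eta}$ therefore cannot vanish identically on $O(n)$, so the normalization in \eqref{eq:phi} is possible. By (F1) and (F3), $\Delta_{\mu\eta}^2$ lies in $V^{n-1}_{2\eta}\otimes V^n_{2\mu}\subset V^n_{2\mu}\otimes V^n_{2\mu}$. Both averages preserve this subspace, and a polynomial invariant under $\uZ\mapsto\uZ\mb H$ is a polynomial in $\uZ\uZ'$. With (F2), this proves all claims except \eqref{eq:split}.

The kernel $C_\mu(\uA\uS)$ belongs to $\cP_\mu\otimes\cP_\mu$, and $C_\mu(\uA\mb G'\uS\mb G)=C_\mu(\mb G\uA\mb G'\uS)$. Its component in $V^{n-1}_\zeta\otimes V^{n-1}_{\tilde\zeta}$ thus intertwines the action of $\mb G$ on $V^{n-1}_{\tilde\zeta}$ with the adjoint of the action of $\mb G'$ on $V^{n-1}_\zeta$. The latter representation has the character of $V^{n-1}_\zeta$. By Schur's lemma, the component vanishes unless $\zeta=\tilde\zeta$.

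The left side of \eqref{eq:split} is $O(n-1)$-invariant in each argument. Hence it equals $\sum_\eta\tilde\gamma_\eta\phi_{\mu\eta}(\uA)\phi_{\mu\eta}(\uS)$ for some constants $\tilde\gamma_\eta$. Restriction to matrices $\mb T\oplus1$ commutes with $GL_{n-1}$, so (F2) gives $\phi_{\mu\eta}(\mb T\oplus1)=C_\eta(\mb T)/C_\eta(\mb I_{n-1})$. Taking $\uS=\mb I_n$ and $\uA=\mb T\oplus1$, we find $\tilde\gamma_\eta=\gamma_{\mu\eta}$ from (F4).
\end{proof}

\subsection{Mixture of products of beta variables}

The next result contains two classical cases: the product representation of the central Wilks statistic with one hypothesis degree of freedom ($\uA=\mb0$), and the doubly noncentral beta distribution ($q=1$).

\begin{proposition}\label{prop:prod}
The distribution of $u$ is the mixture, with probabilities
\[
\pi_{\mu\eta}=e^{-\tau/2}\gamma_{\mu\eta}\,\phi_{\mu\eta}(\uA/2)/|\mu|!,
\]
of the distributions of the products $u_{\mu\eta}=U_1\cdots U_q$, where the $U_i$ are independent and $U_i\sim Beta\big(\frac{n-i}2+\eta_i,\frac12+\mu_i-\eta_i\big)$.
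\end{proposition}

\begin{proof}
Let $\E_0$ denote expectation when $\uY$ has mean zero. The likelihood ratio is $e^{-\tau/2}\exp(\tr\mb N'\uY)$. Both $u$ and $\E_0$ are invariant under $\uY\mapsto\mb P\uY\mb H$, for $\mb P\in O(n-1)$ and $\mb H\in O(q)$. Average over $\mb H$ with James's formula $\int\exp(\tr\mb B\mb H)\dd\mb H={}_0F_1(q/2;\mb B\mb B'/4)$ \cite[Thm.~7.4.1]{Muirhead}, and then over $\mb P$ with \eqref{eq:split}. For $f\ge0$, this gives a series of nonnegative terms,
\[
\E[f(u)]=\sum_{\mu,\eta}\pi_{\mu\eta}\E_{\mu\eta}[f(u)],\qquad
\E_{\mu\eta}[\,\cdot\,]=\frac{\E_0[\,\cdot\;\phi_{\mu\eta}(\uY\uY')]}{2^{|\mu|}(q/2)_\mu}.
\]
The $O(n)$-average of $\phi_{\mu\eta}$ is $C_\mu/C_\mu(\mb I_n)$, and $C_\mu(\mb I_q)/C_\mu(\mb I_n)=(q/2)_\mu/(n/2)_\mu$ \cite[Sec.~7.2]{Muirhead}. So (F5) shows that $\E_{\mu\eta}[1]=1$.

Let $\mb V=\uY'\uY$ and $\mb V_0=\uY_0'\uY_0$, where $\uY_0$ consists of the first $n-1$ rows of $\uY$. The determinant lemma gives $\det\mb V_0=u\det\mb V$. We compute the moments of this quantity in two ways.

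First, under $\E_0$ the frame $\mb F=\uY\mb V^{-1/2}$ is independent of $\mb V$, and it determines $u$. By (F2), $\phi_{\mu\eta}(\mb F\mb V\mb F')$ is a linear combination of terms $C_\mu(\mb F'\mb B\mb F\mb V)$. Applying (F5) conditionally on $\mb F$ yields
\[
\E_{\mu\eta}[(\det\mb V_0)^k]=2^{qk}\prod_{i=1}^q\Big(\frac{n-i+1}2+\mu_i\Big)_k\E_{\mu\eta}[u^k].
\]
Second, integrate $\phi_{\mu\eta}(\uY\uY')$ over the last row of $\uY$. This operation commutes with $GL_{n-1}$. It therefore produces a polynomial in $\uY_0$ that lies in $V^{n-1}_{2\eta}\otimes V^q_{2\eta}$ and is fixed by $O(n-1)\times O(q)$. By (F2), this polynomial is a multiple of $C_\eta(\mb V_0)$. Since $n-1\ge q$, (F5) yields
\[
\E_{\mu\eta}[(\det\mb V_0)^k]=2^{qk}\prod_{i=1}^q\Big(\frac{n-i}2+\eta_i\Big)_k .
\]
Comparing the two expressions,
\begin{equation}\label{eq:prodmom}
\E_{\mu\eta}[u^k]=\prod_{i=1}^q\frac{\big(\frac{n-i}2+\eta_i\big)_k}{\big(\frac{n-i+1}2+\mu_i\big)_k}=\E[u_{\mu\eta}^k].
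\end{equation}
A distribution on $[0,1]$ is determined by its moments.
\end{proof}

\subsection{Reduction to a single beta variable}

Each product is in turn a finite beta mixture. The urn used to show this is a probabilistic form of the rook factorization of Goldman, Joichi and White \cite{GJW}.

\begin{lemma}\label{lem:urn}
Let $l=|\mu|$. There is a random integer $J=J_{\mu\eta}\in[0,l]$ such that the distribution of $u_{\mu\eta}$ is $Beta(\nu/2+J,\,q/2+l-J)$ mixed over $J$.
\end{lemma}

\begin{proof}
Put $\eta_0=l$. The integer intervals $[\mu_{i+1},\eta_i)$, $0\le i\le q$, are disjoint subsets of $[0,l)$. List the numbers $(n-i)/2+m$, for $m\in[\mu_{i+1},\eta_i)$, in increasing order of $m$ as $y_1,\dots,y_N$. Then $N\le l$ and $y_r\ge\nu/2+r-1$. Since $(y+1)_k/(y)_k=1+k/y$ and $\mu_{q+1}=0$, equation \eqref{eq:prodmom} becomes
\[
\E[u_{\mu\eta}^k]=\frac{(\nu/2)_k}{(n/2+l)_k}\prod_{r=1}^N\Big(1+\frac k{y_r}\Big).
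\]
Let $J_0=0$. At step $r$, let $J_r=J_{r-1}+1$ with probability $(\nu/2+J_{r-1})/y_r\le1$, and let $J_r=J_{r-1}$ otherwise. Then
\[
\E[(\nu/2+J_r)_k\mid J_{r-1}]=(\nu/2+J_{r-1})_k\,(1+k/y_r).
\]
With $J=J_N$, we obtain $\E[u_{\mu\eta}^k]=\E[(\nu/2+J)_k]/(n/2+l)_k$. These are the moments of the stated mixture.
\end{proof}

\section{Relationship between the moments of $u$ and the expected log-determinant}
\label{sec:logdet}

\subsection{Moment--log-determinant relationship}

For symmetric $n\times n$ matrices $\uS$, define the entire function
\[
\Lambda(\uS)=\frac{\partial}{\partial r}\,\hF\Big(-r;\frac n2;-\frac{\uS}2\Big)\Big|_{r=0}=\sum_{d\ge1}\Lambda_d(\uS),
\]
where $\Lambda_d$ is homogeneous of degree $d$. Suppose that $\uZ\in\mathbb{R}^{n\times m}$, $m\le n$, has mean $\mb L$ and independent Gaussian entries of unit variance. Then $\E[(\det\uZ'\uZ)^r]$ is its central value times $\hF(-r;n/2;-\mb L\mb L'/2)$ \cite[Thm.~10.3.7]{Muirhead}. Hence $\E[\log\det\uZ'\uZ]$ is its central value plus $\Lambda(\mb L\mb L')$. The case of one column of length $\nu$ reads
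\[
\E[\log\chi^2_\nu(\delta)]=\E[\log\chi^2_\nu]-\sum_{k\ge1}\frac{(-\delta/2)^k}{k\,(\nu/2)_k}.
\]
Now append to $\uY$ an independent Gaussian column with mean $\sqrt t\,\ua$ and covariance $\mb I_n$. This multiplies the Gram determinant by a factor that is $\chi^2_\nu(tu)$ given $\uY$. Taking expected logarithms and subtracting the case $t=0$ gives
\[
\Lambda(\uA+t\ua\ua')-\Lambda(\uA)=-\sum_{k\ge1}\frac{(-t/2)^k\,\E[u^k]}{k\,(\nu/2)_k},\qquad t\ge0.
\]
Both sides are entire in $t$, so
\begin{equation}\label{eq:mom}
\E[u^k]=-k\,2^k(\nu/2)_k\,[t^k]\Lambda(\uA-t\ua\ua'),\qquad k\ge1 .
\end{equation}

\subsection{Integral representation of the expected log-determinant}

Let $\cT=\{(x,v):0<x<v<1\}$ and $D=1-2vx+x^2$. On $\cT$ we have $0<v-x<1-vx$. Using $D$ as the variable of integration gives
\begin{equation}\label{eq:elem}
\int_x^1\frac{(v-x)(1-vx)}{D^2}\dd v=\frac12,\qquad
\int_x^1\frac{\dd v}{D^2}=\frac1{(1-x)^2(1+x)} .
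\end{equation}
Near $\uS=\mb0$, with the square root equal to 1 at $\uS=\mb0$, expand
\begin{equation}\label{eq:K}
\cK(\uS)=\frac{\det(x\mb I_n+\uS)}{\det(\mb I_n+2v\uS+\uS^2)^{1/2}}=\sum_{d\ge0}\cK_d(\uS).
\end{equation}
Here $\cK_d$ is a polynomial in $x$, $v$ and $\uS$, homogeneous of degree $d$ in $\uS$. In particular, $\cK_0=x^n$ and $\cK_1=x^{n-1}(1-vx)\tr\uS$.

\begin{proposition}\label{prop:logdet}
For every symmetric $n\times n$ matrix $\uS$ and every $d\ge1$,
\begin{equation}\label{eq:Lambda}
\Lambda_d(\uS)=\frac2{d!}\iint_\cT\frac{(v-x)^d}{D^2}\,\cK_d(\uS)\dd x\dd v ,
\end{equation}
and the integral converges absolutely.
\end{proposition}

The form of \eqref{eq:K} is suggested by supersymmetric calculations for real random matrices \cite{RKGZ}, \cite{CES}. The first identity in \eqref{eq:kernel} below is of the type known for deformed Calogero--Moser--Sutherland operators \cite{SV}. We verify it directly.

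\begin{proof}
Absolute convergence follows from \eqref{eq:elem}, the form of $\cK_1$, and $v-x<1-vx$.

First, we characterize the $\Lambda_d$ by a recursion. As a function of the eigenvalues $y_1,\dots,y_n$ of its argument, $F=\hF(a;c;\cdot)$ satisfies \cite[Thm.~7.5.6]{Muirhead}
\[
y_i\partial_i^2F+(c-y_i)\partial_iF+\frac12\sum_{j\ne i}\frac{y_j}{y_i-y_j}(\partial_i-\partial_j)F=aF .
\]
Multiply by $y_i$ and sum over $i$. Then put $a=-r$, $c=n/2$ and $y_i=-s_i/2$, where the $s_i$ are the eigenvalues of $\uS$, and differentiate at $r=0$. With $\partial_i=\partial/\partial s_i$ from now on, and
\[
\cD=\sum_is_i^2\partial_i^2+\sum_{i<j}\frac{s_is_j}{s_i-s_j}(\partial_i-\partial_j),\qquad\cE=\sum_is_i^2\partial_i,
\]
the result is
\begin{equation}\label{eq:rec}
\Lambda_1=\frac{\tr\uS}n,\qquad\Big(\cD+\frac{nd}2\Big)\Lambda_d+\frac12\cE\Lambda_{d-1}=0\quad(d\ge2).
\end{equation}
The eigenvalue of $\cD$ on $C_\mu$ is $\sum_i\mu_i(\mu_i-i)$ \cite[Sec.~7.2]{Muirhead}. If $|\mu|=d$ and $\mu$ has at most $n$ parts, then $\sum\mu_i^2\ge d$ and $\sum i\mu_i\le(n+1)d/2$. Thus $\cD+nd/2$ has eigenvalues at least $d/2$ on homogeneous symmetric polynomials of degree $d$, and \eqref{eq:rec} determines every $\Lambda_d$. The case $d=1$ of \eqref{eq:Lambda} follows from \eqref{eq:elem}. It remains to show that the integrals satisfy the recursion.

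Second, we transfer $\cD$ and $\cE$ to the variables $x$ and $v$. Write $v=\cos\varphi$, $z_0=x$, $z_\pm=e^{\pm\ii\varphi}$, $\epsilon_0=1$ and $\epsilon_\pm=-1/2$. Then
\[
K:=x^{-n}\cK=\prod_{i=1}^n\prod_{\alpha\in\{0,+,-\}}(1+s_i/z_\alpha)^{\epsilon_\alpha}.
\]
Regard the $z_\alpha$ as independent variables, and put $\vartheta_\alpha=z_\alpha\partial/\partial z_\alpha$ and $t_{i\alpha}=s_i/(s_i+z_\alpha)$. We claim that
\begin{equation}\label{eq:kernel}
\cD K=-\sum_\alpha\frac{\vartheta_\alpha^2+\vartheta_\alpha}{2\epsilon_\alpha}K-2\sum_{\{\alpha,\beta\}}\frac{\epsilon_\beta z_\alpha\vartheta_\alpha-\epsilon_\alpha z_\beta\vartheta_\beta}{z_\alpha-z_\beta}K,\qquad
\cE K=\sum_\alpha z_\alpha\vartheta_\alpha K,
\end{equation}
where $\{\alpha,\beta\}$ runs over the three unordered pairs. Indeed,
\[
\frac{\vartheta_\alpha K}K=-\epsilon_\alpha\sum_it_{i\alpha},\quad
\vartheta_\alpha t_{i\alpha}=t_{i\alpha}^2-t_{i\alpha},\quad
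t_{i\alpha}t_{i\beta}=\frac{z_\alpha t_{i\alpha}-z_\beta t_{i\beta}}{z_\alpha-z_\beta},\quad
\epsilon_\alpha^2-\frac{\epsilon_\alpha}2=\frac12 .
\]
These relations show that both sides of the first identity, divided by $K$, equal
\[
\frac12\sum_\alpha\Big(\sum_it_{i\alpha}^2-\epsilon_\alpha\Big(\sum_it_{i\alpha}\Big)^2\Big)+2\sum_{\{\alpha,\beta\}}\epsilon_\alpha\epsilon_\beta\sum_it_{i\alpha}t_{i\beta}.
\]
The second identity follows from $s_it_{i\alpha}=s_i-z_\alpha t_{i\alpha}$ and $\sum_\alpha\epsilon_\alpha=0$.

The part $K_d=x^{-n}\cK_d$ is homogeneous of degree $-d$ in the $z_\alpha$. On it, $\vartheta_0=x\partial_x$ and $\vartheta_\pm=(\Theta\mp\ii\partial_\varphi)/2$, where $\Theta=-d-\vartheta_0$. In the first identity of \eqref{eq:kernel}, the single sum, the pair $\{+,-\}$, and the other two pairs together contribute, respectively,
\begin{gather*}
-\tfrac12(\vartheta_0^2+\vartheta_0)+\tfrac12(\Theta^2-\partial_\varphi^2)+\Theta,\qquad
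\tfrac12(\Theta-\cot\varphi\,\partial_\varphi),\\
2\vartheta_0+\tfrac2D\big[d(1-vx)-x(1-v^2)\partial_v\big].
\end{gather*}
Therefore \eqref{eq:kernel} becomes
\begin{align}
\cD K_d&=\Big[d\vartheta_0+\frac{d(d-3)}2-\frac12\partial_v(1-v^2)\partial_v\Big]K_d+\frac2D\big[d(1-vx)-x(1-v^2)\partial_v\big]K_d,\label{eq:DK}\\
\cE K_{d-1}&=\big[(x-v)\vartheta_0-vd-(1-v^2)\partial_v\big]K_d.\label{eq:EK}
\end{align}

Finally, we integrate by parts. The weight $\omega_d=x^n(v-x)^d/D^2$ satisfies
\[
\frac{\partial_v\omega_d}{\omega_d}=\frac d{v-x}+\frac{4x}D,\qquad
\frac{\partial_x(x\omega_d)}{\omega_d}=n+d-3-\frac{vd}{v-x}+\frac{4(1-vx)}D .
\]
Combining these with \eqref{eq:DK} and \eqref{eq:EK} gives
\[
\omega_d\Big(\cD+\frac{nd}2\Big)K_d+\frac d2\,\omega_{d-1}\cE K_{d-1}
=\frac d2\,\partial_x(x\omega_dK_d)-\frac12\,\partial_v\big((1-v^2)\omega_d\partial_vK_d\big).
\]
Let $d\ge2$, and integrate over the part of $\cT$ with $x<1-\varepsilon$, where $D\ge\varepsilon^2$. The boundary terms on $x=0$, $v=x$ and $v=1$ vanish. Since $\cK\equiv1$ at $x=v=1$, we have $\cK_d=O(\varepsilon)$ on the side $x=1-\varepsilon$. By \eqref{eq:elem}, that side contributes $O(\varepsilon\cdot\varepsilon^d\cdot\varepsilon^{-2})$, which tends to 0. Hence the right sides of \eqref{eq:Lambda} satisfy \eqref{eq:rec}.
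\end{proof}

\section{Distribution of the Schur complement with $\tilde{\mb m}_1\ne\mb0$ and arbitrary $\rank\mb M$}
\label{sec:main}

\subsection{The mixture weights}

Set $m_{00}=1$ and $m_{d0}=0$ for $d\ge1$. For $d\ge0$ and $k\ge1$, set
\begin{equation}\label{eq:m}
m_{dk}=-\frac{k\,2^{k+1}}{(d+k)!}\iint_\cT\frac{(v-x)^{d+k}}{D^2}\,[t^k]\cK_{d+k}(\uA-t\ua\ua')\dd x\dd v .
\end{equation}
For $0\le j\le l$, define
\begin{equation}\label{eq:c}
c_{lj}=\sum_{i=j}^l\sum_{k=0}^i(-1)^{j+k}\binom ij\binom ik\frac{(\nu/2)_i}{i!}\,b_{lk},\qquad
b_{lk}=\Big(\frac n2+l\Big)_k\sum_{d=0}^l\frac{(\tau/2)^{l-d}}{(l-d)!}\,m_{dk}.
\end{equation}

\begin{proposition}\label{prop:main}
In the setting of Section \ref{sec:cond}, let $\mb M$ have any rank.

\noindent{\rm(i)} We have $c_{lj}\ge0$ and $\sum_jc_{lj}=(\tau/2)^l/l!$, and $u$ has the density
\begin{equation}\label{eq:h}
h(u)=e^{-\tau/2}\sum_{l=0}^\infty\sum_{j=0}^lc_{lj}\,\frac{u^{\nu/2+j-1}(1-u)^{q/2+l-j-1}}{B(\nu/2+j,\,q/2+l-j)},\qquad0<u<1.
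\end{equation}
The weights in $p_\rho=\sum_k\beta_kg_{\nu+2k}$ and their generating function are
\begin{align}
\beta_k&=e^{-(\lambda+\tau)/2}\frac{(\lambda/2)^k}{k!}\sum_{l=0}^\infty\sum_{j=0}^lc_{lj}\frac{(\nu/2+j)_k}{(n/2+l)_k}\,\hF\Big(\frac q2+l-j;\frac n2+l+k;\frac\lambda2\Big),\label{eq:beta}\\
G(s)&=e^{-\tau/2}\sum_{l=0}^\infty\sum_{j=0}^lc_{lj}\,\hF\Big(\frac\nu2+j;\frac n2+l;\frac\lambda2(s-1)\Big).\label{eq:G}
\end{align}

\noindent{\rm(ii)} Keeping only the terms $l\le L$ in \eqref{eq:beta} changes $p_\rho$, in $L^1$ norm, by exactly $e^{-\tau/2}\sum_{l>L}(\tau/2)^l/l!$. This is at most $2^{-L}$ when $L\ge e\tau$.

\noindent{\rm(iii)} All $c_{lj}$ with $l\le L$ can be computed exactly from the entries of $\uA$ and $\ua\ua'$ by a number of arithmetic operations that is polynomial in $n$ and $L$.
\end{proposition}

Every term in \eqref{eq:beta} is nonnegative. The finite sums \eqref{eq:c} alternate, but by (iii) they can be evaluated in rational arithmetic whenever $\mb M$ and $\uSigma$ are rational.

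\begin{proof}
(i) By Proposition \ref{prop:prod} and Lemma \ref{lem:urn}, \eqref{eq:h} holds with $c_{lj}$ replaced by
\begin{equation}\label{eq:cpos}
\tilde c_{lj}=\frac1{l!}\sum_{|\mu|=l}\sum_{\eta\prec\mu}\gamma_{\mu\eta}\,\phi_{\mu\eta}(\uA/2)\Pr(J_{\mu\eta}=j)\ \ge0,
\end{equation}
with the conventions of Section \ref{sec:beta}. These numbers are homogeneous of degree $l$ in $\uA$. By \eqref{eq:split} with $\uS=\mb I_n$, and because $\rank\uA\le q$, their sum over $j$ is $\sum_{|\mu|=l}C_\mu(\uA/2)/l!=(\tau/2)^l/l!$.

On the other hand, \eqref{eq:mom} and \eqref{eq:Lambda} give $\E[u^k]=(\nu/2)_k\sum_dm_{dk}$, where $m_{dk}$ is homogeneous of degree $d$ in $\uA$. Therefore
\[
\sum_{l,j}\tilde c_{lj}\frac{(\nu/2+j)_k}{(\nu/2)_k(n/2+l)_k}=e^{\tau/2}\sum_dm_{dk}.
\]
This holds for all positive multiples of $\uA$, so we may compare the parts of degree $l$. With the Chu--Vandermonde identity, we obtain
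\[
b_{lk}=\sum_j\tilde c_{lj}\frac{(\nu/2+j)_k}{(\nu/2)_k}=\sum_i\binom ki\frac{i!}{(\nu/2)_i}\sum_j\binom ji\tilde c_{lj}.
\]
Two binomial inversions give $\tilde c_{lj}=c_{lj}$. Substituting \eqref{eq:h} in \eqref{eq:basic} and using Euler's integral for $\hF$ yields \eqref{eq:G} and, after Kummer's transformation, \eqref{eq:beta}.

(ii) The omitted terms are nonnegative and have the stated total mass. Chernoff's bound for this Poisson tail is $(e\tau/(2L))^L$.

(iii) Take $\uS=\uA-t\ua\ua'$, and let $T_m$ be the Chebyshev polynomials of the first kind. Logarithmic differentiation of \eqref{eq:K} gives
\[
d\,\cK_d=\sum_{m=1}^d(-1)^{m-1}\big(x^{-m}-T_m(v)\big)\tr(\uS^m)\,\cK_{d-m}.
\]
This produces $\cK_1,\dots,\cK_{2L}$ at polynomial cost, since they are polynomials in the three variables $x,v,t$, of degrees at most $n,2L,2L$.

It remains to evaluate \eqref{eq:Lambda} for $2\le d\le2L$. Put $f=(v-x)^d\cK_d$, and let $v_0=(1+x^2)/(2x)$ be the zero of $D$. All other terms of \eqref{eq:DK} are polynomials in $v$, so $[d(1-vx)-x(1-v^2)\partial_v]K_d$ vanishes at $v_0$. Since $x(1-v_0^2)=-(1-v_0x)(v_0-x)$, this says that $\partial_vf(x,v_0)=0$. Polynomial division therefore gives $f=f(x,v_0)+D^2f_1$, with $f_1$ a polynomial in $v$, $t$ and $x^{\pm1}$. By \eqref{eq:elem},
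\[
\int_x^1\frac f{D^2}\dd v=\frac{f(x,v_0)}{(1-x)^2(1+x)}+\int_x^1f_1\dd v .
\]
This is a Laurent polynomial in $x$, because $v_0-x=(1-x^2)/(2x)$ and $d\ge2$. It is bounded as $x\to0$, so it is a polynomial, which we integrate over $(0,1)$ term by term. These steps, and the sums \eqref{eq:c}, take polynomially many operations.
\end{proof}

\begin{corollary}
If $\rank\mb M=1$, then $c_{lj}=0$ for all $j\ge1$, and \eqref{eq:h} is the noncentral beta density of \cite[Prop.~2]{SKRT}. If $\rank\mb M\ge2$, then the distribution of $\rho$ is stochastically larger than, and different from, the rank-1 distribution with the same $n$, $p$, $\lambda>0$ and $\tau$.
\end{corollary}

\begin{proof}
For $\uA=\tau\ua\ua'$, only the last row of $\mb P\uZ\mb H$ in \eqref{eq:phi} can be nonzero. Thus $\phi_{\mu\eta}(\uA)=0$ unless $\mu=(l)$ and $\eta=0$. In that case the list in Lemma \ref{lem:urn} is empty, so $J=0$.

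In general, $Beta(\nu/2+j,q/2+l-j)$ increases stochastically with $j$, and $\chi^2_\nu(\lambda u)$ does so with $u$. This proves the ordering. For $\mu=\eta=(1)$, we have $\gamma_{\mu\eta}\phi_{\mu\eta}(\uA)=\tau-\ua'\uA\ua$ and $y_1=(n-1)/2$. So \eqref{eq:cpos} gives
\[
c_{11}=\frac{\nu\,(\tau-\ua'\uA\ua)}{2(n-1)}.
\]
This is positive when $\uA\ne\tau\ua\ua'$, and then $\E[\rho]=\nu+\lambda\E[u]$ strictly exceeds its rank-1 value.
\end{proof}

\subsection{Integral expressions for the generating and distribution functions}

The series over $l$ can also be avoided. Given $s\in\mathbb{C}$, choose $r>0$ with
\[
r\big(\|\uA\|+\lambda\max\{1,|s-1|\}\big)<1 ,
\]
taking $s=0$ in formulas that do not involve $s$. As before, let $z_0=x$ and $z_\pm=v\pm\ii\sqrt{1-v^2}$. For $|\xi|\le r$ and $0\le\psi\le\pi$, put
\[
R_\alpha=\xi\,\ua'(z_\alpha\mb I_n+\xi\uA)^{-1}\ua,\qquad R=\frac{R_++R_-}2+\frac{R_+-R_-}2\cos\psi .
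\]
Then $|R|\le r_0:=r/(1-r\|\uA\|)$, and $\lambda r_0\max\{1,|s-1|\}<1$. The poles of $R_0$ are cancelled by the numerator of $\cK(\xi\uA)$. For $F$ analytic on a neighborhood of the disc $|R|\le r_0$, define the iterated integral
\[
\cI[F]=\frac1{\pi^2\ii}\iint_\cT\frac{\dd x\dd v}{D^2}\oint_{|\xi|=r}\frac{\dd\xi}\xi\,e^{(v-x)/\xi}\int_0^\pi\cK(\xi\uA)\,(R_0-R)\,F(R)\dd\psi .
\]

\begin{proposition}\label{prop:int}
In the setting of Section \ref{sec:cond}, let $\mb M$ have any rank. For $k\ge0$ and $w>0$, with principal branches of the powers,
\begin{align}
G(s)&=1+\frac{\nu\lambda}2(s-1)\,\cI\big[(1-(s-1)\lambda R)^{-\nu/2-1}\big],\label{eq:GI}\\
\sum_{j>k}\beta_j&=\frac{(\nu/2)_{k+1}\,\lambda^{k+1}}{k!}\,\cI\big[R^k(1+\lambda R)^{-\nu/2-k-1}\big],\label{eq:tail}\\
\Pr(\rho>w)&=\Pr(\chi^2_\nu>w)+\frac{\lambda\,(w/2)^{\nu/2}}{\Gamma(\nu/2)}\,\cI\Big[(1+\lambda R)^{-\nu/2-1}\exp\Big(-\frac w{2(1+\lambda R)}\Big)\Big].\label{eq:cdf}
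\end{align}
\end{proposition}

\begin{proof}
First, we show that $\cI$ is continuous in the supremum norm $\|F\|$ on $|R|\le r_0$. Let $H(\xi)$ be the innermost integral divided by $\pi$. It is analytic on $|\xi|\le r$ and bounded there by a constant times $\|F\|$, uniformly on $\cT$. Moreover, $H(\xi)=x^{n-1}(1-vx)F(0)\xi+O(\xi^2)$, and
\[
\frac1{2\pi\ii}\oint e^{(v-x)/\xi}H(\xi)\frac{\dd\xi}\xi=\sum_{d\ge1}\frac{(v-x)^d}{d!}[\xi^d]H .
\]
By Cauchy's estimates for $d\ge2$, the absolute values of the terms sum to at most a constant times $\|F\|(v-x)(1-vx)$. By \eqref{eq:elem}, $\cI$ is well defined and continuous, and the series may be integrated over $\cT$ term by term.

Second, we evaluate $\cI$ on monomials. For small $t$, the determinant lemma gives
\[
\cK\big(\xi(\uA-t\ua\ua')\big)=\cK(\xi\uA)\frac{1-tR_0}{\sqrt{(1-tR_+)(1-tR_-)}}=\frac{\cK(\xi\uA)}\pi\int_0^\pi\frac{1-tR_0}{1-tR}\dd\psi .
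\]
For $F=R^{k-1}$, $k\ge1$, it follows that $H=-[t^k]\cK(\xi(\uA-t\ua\ua'))$. Then \eqref{eq:Lambda} and \eqref{eq:mom} yield
\[
\E[u^k]=k\,2^k(\nu/2)_k\,\cI[R^{k-1}].
\]

Finally, insert these moments in $G(s)=\E[e^{(s-1)\lambda u/2}]$ and sum the binomial series under $\cI$. This proves \eqref{eq:GI}. Since $\lambda r_0<1$, the same argument applies to all $s$ near 0 with one fixed $r$. The coefficient of $s^k$ in $(1-G(s))/(1-s)$ is then \eqref{eq:tail}. Because $\Pr(\chi^2_{m+2}>w)-\Pr(\chi^2_m>w)=2g_{m+2}(w)$, we also have
\[
\Pr(\rho>w)=\Pr(\chi^2_\nu>w)+\sum_{k\ge0}\frac{(w/2)^{\nu/2+k}e^{-w/2}}{\Gamma(\nu/2)\,(\nu/2)_{k+1}}\sum_{j>k}\beta_j .
\]
Substituting \eqref{eq:tail} and summing the exponential series under $\cI$ gives \eqref{eq:cdf}.
\end{proof}

\end{document}
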